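# A Short Proof for the Method with Batching for Finite-Sum Variational Inequalities in Non-Euclidean Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pichugin, Pechin, Beznosikov, Novitskii and Gasnikov proved two convergence theorems for an optimistic variance-reduced method with batching and Bregman distances. We give one short, self-contained proof of both, with the same constants. The proof never estimates the variance of a batch. Instead, a single martingale inequality is applied to the individual samples, once inside each batch and once along the whole run. The argument works in every norm, and it removes the factor $\sqrt{1+C\ln n}$ from the non-Euclidean stepsize and complexity.

## 1 Introduction

The subject of this note is the composite variational inequality (VI)

$$
\text{find } x^*\in\mathcal X \text{ with }\quad \langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge 0\quad\text{for all }x\in\mathcal X. \tag{1}
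$$

Here $\mathcal X\subseteq\mathbb R^n$ is convex, $g$ is proper, convex and lower semicontinuous, and $F=\frac1M\sum_{m=1}^M F_m$ is monotone.

**Application of variational inequalities.** Problem (1) covers convex minimization and convex-concave saddle point problems. Matrix games are a standard example in which both the finite sum and a non-Euclidean geometry matter [1, 3]. Batching lets one evaluate $b$ of the summands in parallel.

**Our contribution and related works.** Alacaoglu and Malitsky [1] combined Mirror Prox with variance reduction and obtained the oracle complexity $\mathcal O(M+\sqrt M/\varepsilon)$ in the Bregman setup. In Euclidean space, an optimistic method retains this complexity for batches of size $b\le\sqrt M$ [9]. Pichugin et al. [10] extended that result to Bregman distances. Their Theorems 1 and 2 are the results we reprove.

We know of no proof of these theorems other than the original one. It has six lemmas and two main computations, one for each form of the Lipschitz condition. It separates the noise of a batch from the step by Young's inequality, and must then bound the variance of the batch. In a non-Euclidean norm, this takes an auxiliary mirror descent on the unit ball, a second prox-function, and an estimate of the size of the ball under that function. This is where $\ln n$ enters.

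We omit that whole part of the argument. Analyses of the expected gap already use a martingale inequality to exchange a supremum with an expectation. We observe that the same inequality, *centered at the current iterate and applied to the samples of one batch*, lets the Bregman distance of the step absorb the noise of that batch. What remains is two short lemmas and one theorem. Table 1 compares the results.

**Table 1.** Oracle complexity for $b\le\sqrt M$, without the additive term $M$ and the factor given by the initial Bregman distance. The constants are defined in Assumption 2 and Corollary 1.

| Reference | Norm in the Lipschitz condition | Complexity | Needs the variance of a batch |
|---|---|---|---|
| [9]; [10, Theorem 1] | $\ell_2$ | $\sqrt M\,\bar L_2/\varepsilon$ | yes |
| [10, Theorem 2] | $\ell_p$, $1\le p\le2$ | $\sqrt{M(1+C\ln n)}\,L/\varepsilon$ | yes |
| This note | any | $\sqrt M\,\bar L/\varepsilon$ | no |

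The ingredients are known; the contribution is the way the martingale inequality is used.

- The inequality itself (Lemma 1) goes back in substance to Nemirovski et al. [8]; see also [1, Lemma 3.5] and [10, Lemma 3b].
- We prove it by the conjugate-function argument of Kakade, Sridharan and Tewari [5]. Lugosi and Neu [6] use that argument to decouple a sample average from an output that depends on the sample. Dvurechensky et al. [4] use a conjugate potential for a single-sample variance-reduced Mirror Prox.
- The deterministic part (Lemma 2) condenses the corresponding steps of [10]. It uses the telescoping of Malitsky and Tam [7] and the averaged Bregman distances of [1], written with one time index as in [2].

No result of these papers is assumed below.

## 2 Main part

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$.

**Definition 1.** Let $h:\mathcal X\to\mathbb R$ be lower semicontinuous and 1-strongly convex, that is,

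$$
h((1-\lambda)x+\lambda y)\le(1-\lambda)h(x)+\lambda h(y)-\tfrac{\lambda(1-\lambda)}2\|x-y\|^2
$$

for $x,y\in\mathcal X$ and $\lambda\in[0,1]$. When $h$ is differentiable at $v$, the Bregman distance is $V(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$.

Strong convexity gives

$$
V(u,v)\ge\tfrac12\|u-v\|^2. \tag{2}
$$

If $h$ is finite and strongly convex only on $\operatorname{dom}g$, and the method starts there, replace $\mathcal X$ by $\mathcal X\cap\operatorname{dom}g$. This changes neither the iterates nor the gap.

**Assumption 1.** For all $u,v\in\mathcal X$, we have $\langle F(u)-F(v),u-v\rangle\ge0$.

**Assumption 2.** There are $L,\bar L>0$ such that, for all $u,v\in\mathcal X$,

$$
\|F(u)-F(v)\|_*\le L\|u-v\|,\qquad \frac1M\sum_{m=1}^M\|F_m(u)-F_m(v)\|_*^2\le\bar L^2\|u-v\|^2 .
$$

### 2.1 Algorithm

The method is that of [10], without changes.

**Algorithm 1** (Optimistic Method with Momentum and Batching).

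Fix a stepsize $\eta>0$, a momentum $\gamma\in(0,1)$, a batch size $b\in\{1,\dots,M\}$, an epoch length $K$, and $x_0\in\mathcal X$. Put $x_0^{-1}=x_0^0=w_0=\bar w_0=x_0$. For $s=0,\dots,S-1$:

1. For $k=0,\dots,K-1$, draw $j_1,\dots,j_b$ independently and uniformly from $\{1,\dots,M\}$, and set
$$
\begin{aligned}
\Delta_s^k&=F(w_s)+\frac1b\sum_{i=1}^b\big(2F_{j_i}(x_s^k)-F_{j_i}(w_s)-F_{j_i}(x_s^{k-1})\big),\\
x_s^{k+1}&=\operatorname*{argmin}_{x\in\mathcal X}\big\{\eta g(x)+\eta\langle\Delta_s^k,x\rangle+(1-\gamma)V(x,x_s^k)+\gamma V(x,\bar w_s)\big\}.
\end{aligned}
$$
2. Set $x_{s+1}^0=x_s^K$, $x_{s+1}^{-1}=x_s^{K-1}$, and
$$
w_{s+1}=\frac1K\sum_{k=1}^Kx_s^k,\qquad \nabla h(\bar w_{s+1})=\frac1K\sum_{k=1}^K\nabla h(x_s^k).
$$

As in [10], the method is taken to be well defined: the minimizers exist, and $h$ is differentiable at all points where the algorithm uses its gradient.

We number the iterates consecutively. Put $N=KS$ and $z_{sK+k}=x_s^k$, with $z_t=x_0$ for $t\le0$. For $t=sK+k$ with $0\le k<K$, write $\Delta_t=\Delta_s^k$ and $v_t=w_s$, and let $j_{t,1},\dots,j_{t,b}$ be the sampled indices. Then

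$$
v_t=\frac1K\sum_{\tau\in I_t}z_\tau,\qquad\text{where } I_t=\{(s-1)K+1,\dots,sK\}.
$$

Unless limits are shown, sums over $t$ run from $0$ to $N-1$.

### 2.2 Analysis

Let $\mathcal C\subseteq\mathcal X$ be any set that meets $\operatorname{dom}g$; usually it is compact. The accuracy measure, the initial distance and the output are

$$
\operatorname{Gap}(z)=\sup_{u\in\mathcal C}\big[\langle F(u),z-u\rangle+g(z)-g(u)\big],\qquad R=\sup_{u\in\mathcal C}V(u,x_0),\qquad x_S=\frac1N\sum_t z_{t+1}.
$$

A run draws finitely many indices, so the probability space is finite and no questions of measurability or integrability arise.

We start with the martingale inequality. In it, the point $z$ may depend on all the $d_i$.

**Lemma 1.** *Let $d_1,\dots,d_T\in\mathbb R^n$ be martingale differences for a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ on a finite probability space. Let $y\in\mathcal X$ be an $\mathcal F_0$-measurable point at which $h$ is differentiable. Then every random point $z\in\mathcal X$ satisfies*

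$$
\mathbb E\Big\langle\sum_{i=1}^Td_i,\,z-y\Big\rangle\le\mathbb E\,V(z,y)+\frac12\sum_{i=1}^T\mathbb E\|d_i\|_*^2 .
$$

*Proof.* Let $P\subseteq\mathcal X$ be the convex hull of the finitely many values of $z$. It is compact and not random. The function

$$
\Phi_i(x)=\langle d_1+\dots+d_i,\,x-y\rangle-V(x,y)
$$

is upper semicontinuous and 1-strongly concave. Hence it has a unique maximizer $q_i$ on $P$, and $q_i$ is $\mathcal F_i$-measurable. Strong concavity (Fact 1 in the appendix) and Young's inequality give

$$
\begin{aligned}
\Phi_i(q_i)&=\Phi_{i-1}(q_i)+\langle d_i,q_i-y\rangle\\
&\le\Phi_{i-1}(q_{i-1})-\tfrac12\|q_i-q_{i-1}\|^2+\langle d_i,q_i-q_{i-1}\rangle+\langle d_i,q_{i-1}-y\rangle\\
&\le\Phi_{i-1}(q_{i-1})+\tfrac12\|d_i\|_*^2+\langle d_i,q_{i-1}-y\rangle .
\end{aligned}
$$

The last term has mean zero. Take expectations, sum over $i$, and use $\Phi_0\le0$ and $\Phi_T(z)\le\Phi_T(q_T)$. ∎

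The next lemma involves no probability. Define the noise and two nonnegative sums by

$$
\xi_t=\eta\big(2F(z_t)-F(z_{t-1})-\Delta_t\big),\qquad A=\sum_tV(z_{t+1},z_t),\qquad B=\frac\gamma2\sum_t\|z_{t+1}-v_t\|^2 .
$$

Write $r_t=\|z_t-z_{t-1}\|$. Since $r_0=0$, inequality (2) gives $\sum_{t=0}^Nr_t^2\le2A$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\eta L\le\frac18$. For every outcome and every $u\in\mathcal X\cap\operatorname{dom}g$,*

$$
\eta N\big[\langle F(u),x_S-u\rangle+g(x_S)-g(u)\big]\le(1+K\gamma)V(u,x_0)-\big(\tfrac34-\gamma\big)A-B+\sum_t\langle\xi_t,z_{t+1}-u\rangle .
$$

*Proof.* Put

$$
W_t(x)=(1-\gamma)V(x,z_t)+\frac\gamma K\sum_{\tau\in I_t}V(x,z_\tau).
$$

By the definition of $\bar w_s$, the function minimized by $z_{t+1}$ equals $\eta g+\eta\langle\Delta_t,\cdot\rangle+W_t$ up to a constant. Since $W_t-h$ is affine, first-order optimality (Fact 2) gives

$$
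\eta\big[\langle\Delta_t,z_{t+1}-u\rangle+g(z_{t+1})-g(u)\big]\le W_t(u)-V(u,z_{t+1})-W_t(z_{t+1}).
$$

We sum this over $t$. In $\sum_tW_t(u)$, the terms $V(u,z_\tau)$ with $\tau\le0$ have total weight $1-\gamma+K\gamma$. Each term with $1\le\tau<N$ has weight at most $(1-\gamma)+K\cdot\frac\gamma K=1$, and no other terms occur. Moreover, (2) and the convexity of $\|\cdot\|^2$ give $\sum_tW_t(z_{t+1})\ge(1-\gamma)A+B$. Hence

$$
\eta\sum_t\big[\langle\Delta_t,z_{t+1}-u\rangle+g(z_{t+1})-g(u)\big]\le(1+K\gamma)V(u,x_0)-V(u,z_N)-(1-\gamma)A-B. \tag{3}
$$

Next put $e_t=\eta(F(z_t)-F(z_{t-1}))$. Then $e_0=0$, $\|e_t\|_*\le r_t/8$, and

$$
\eta F(z_{t+1})=\eta\Delta_t+(e_{t+1}-e_t)+\xi_t .
$$

With the convention $z_{N+1}=u$, summation by parts gives

$$
\sum_t\langle e_{t+1}-e_t,z_{t+1}-u\rangle=\sum_{t=1}^N\langle e_t,z_t-z_{t+1}\rangle\le\frac1{16}\sum_{t=1}^N(r_t^2+r_{t+1}^2)\le\frac{A+V(u,z_N)}4. \tag{4}
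$$

Add (3) and (4), and add $\sum_t\langle\xi_t,z_{t+1}-u\rangle$ to both sides. The right side is then at most that of the lemma. The left side is

$$
\eta\sum_t\big[\langle F(z_{t+1}),z_{t+1}-u\rangle+g(z_{t+1})-g(u)\big],
$$

which is at least the left side of the lemma, because $F$ is monotone and $g$ is convex. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with*

$$
0<\gamma\le\frac1{16},\qquad 0<\eta\le\min\Big\{\frac{\sqrt{\gamma b}}{8\bar L},\frac1{8L}\Big\}.
$$

*Then*

$$
\mathbb E\operatorname{Gap}(x_S)\le\frac{2+K\gamma}{\eta KS}\,\sup_{u\in\mathcal C}V(u,x_0). \tag{5}
$$

*Proof.* We split the noise into single samples. Put

$$
G_{t,m}=\big(F_m(z_t)-F_m(v_t)\big)+\big(F_m(z_t)-F_m(z_{t-1})\big),\qquad \bar G_t=\frac1M\sum_{m=1}^MG_{t,m},
$$

and $d_{t,i}=\frac\eta b(\bar G_t-G_{t,j_{t,i}})$. Then $\xi_t=\sum_{i=1}^bd_{t,i}$. The $d_{t,i}$ are martingale differences when the indices $j_{t,i}$ are revealed one at a time.

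By Assumption 2 and Minkowski's inequality, the root mean square of $\|G_{t,m}\|_*$ over $m$ is at most $\bar L(\|z_t-v_t\|+r_t)$. Subtracting the mean $\bar G_t$ at most doubles this bound. Since $\|z_t-v_t\|\le\|z_{t+1}-v_t\|+r_{t+1}$, we get

$$
\frac1M\sum_{m=1}^M\|\bar G_t-G_{t,m}\|_*^2\le12\bar L^2\big(\|z_{t+1}-v_t\|^2+r_{t+1}^2+r_t^2\big).
$$

The stepsize satisfies $\eta^2\bar L^2/b\le\gamma/64$, so

$$
\sigma^2:=\sum_{t,i}\mathbb E\|d_{t,i}\|_*^2\le\frac{12\gamma}{64}\,\mathbb E\Big[\frac{2B}\gamma+4A\Big]=\frac38\,\mathbb E[B+2\gamma A]. \tag{6}
$$

Let $u$ be any random point of $\mathcal C\cap\operatorname{dom}g$. Since $\mathbb E\langle\xi_t,z_t-x_0\rangle=0$,

$$
\mathbb E\sum_t\langle\xi_t,z_{t+1}-u\rangle=\sum_t\mathbb E\langle\xi_t,z_{t+1}-z_t\rangle+\mathbb E\Big\langle-\sum_t\xi_t,\,u-x_0\Big\rangle. \tag{7}
$$

Lemma 1 bounds both terms on the right.

- *Inside each batch.* Apply it to $2d_{t,1},\dots,2d_{t,b}$ with $(y,z)=(z_t,z_{t+1})$, where $\mathcal F_0$ is generated by the earlier batches. Divide by 2 and sum over $t$. The first term is at most $\frac12\mathbb EA+\sigma^2$.
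- *Along the whole run.* Apply it to all $Nb$ vectors $-d_{t,i}$ with $(y,z)=(x_0,u)$. The second term is at most $R+\frac12\sigma^2$.

By (6), we have $\frac32\sigma^2\le\mathbb E[B+2\gamma A]$. So (7) is at most $R+\mathbb E[(\frac12+2\gamma)A+B]$, and Lemma 2 yields

$$
\eta N\,\mathbb E\big[\langle F(u),x_S-u\rangle+g(x_S)-g(u)\big]\le(2+K\gamma)R-\big(\tfrac14-3\gamma\big)\mathbb EA\le(2+K\gamma)R .
$$

The value of $u$ can be chosen separately for each of the finitely many outcomes. Taking the supremum over these choices gives (5). ∎

Both theorems of [10] are special cases.

**Corollary 1** (Theorems 1 and 2 of [10]). *Let $h$ be 1-strongly convex for $\|\cdot\|_p$ with $1\le p\le2$, let $F$ be monotone, and let $0<\gamma\le\frac1{16}$. Then (5) holds in each of the following cases.*

*(a) In the Euclidean norm, $F$ is $L_2$-Lipschitz and $F_m$ is $L_{2,m}$-Lipschitz, and*

$$
\eta=\min\Big\{\frac{\sqrt{\gamma b}}{8\bar L_2},\frac1{8L_2}\Big\},\qquad\text{where }\bar L_2^2=\frac1M\sum_{m=1}^ML_{2,m}^2 .
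$$

*(b) The operators $F$ and $F_m$ are $L$-Lipschitz from $\|\cdot\|_p$ to its dual norm, and, for any constant $C\ge0$,*

$$
\eta=\frac{\min\{\sqrt{\gamma b},1\}}{8L\sqrt{1+C\ln n}} .
$$

*Proof.* (a) Since $\|\cdot\|_2\le\|\cdot\|_p$, the function $h$ is also 1-strongly convex for $\|\cdot\|_2$. Neither the algorithm nor (5) refers to the norm, so Theorem 1 applies with $\|\cdot\|=\|\cdot\|_2$, $L=L_2$ and $\bar L=\bar L_2$.

(b) Apply Theorem 1 with $\|\cdot\|=\|\cdot\|_p$ and $\bar L=L$. ∎

The value $C=0$ is allowed in (b). The complexity therefore depends on the dimension only through $L$, $\bar L$ and $R$.

**Corollary 2.** *Under Assumptions 1 and 2, take $K=\lceil16M/b\rceil$, $\gamma=1/K$, and the largest $\eta$ allowed in Theorem 1. Then $\mathbb E\operatorname{Gap}(x_S)\le\varepsilon$ is reached with*

$$
\mathcal O\Big(M+\frac{(\bar L\sqrt M+Lb)R}{\varepsilon}\Big)
$$

*evaluations of the summands. For $b\le\sqrt M\,\bar L/L$, this is $\mathcal O(M+\sqrt M\,\bar LR/\varepsilon)$.*

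*Proof.* We have $\gamma\le\frac1{16}$ and $16M\le Kb\le17M$. By (5),

$$
\mathbb E\operatorname{Gap}(x_S)\le\frac{3R}S\max\Big\{\frac{8\bar L}{\sqrt{Kb}},\frac{8L}K\Big\}\le\frac{3R}S\max\Big\{\frac{2\bar L}{\sqrt M},\frac{Lb}{2M}\Big\}.
$$

An epoch costs $M+3Kb\le52M$ evaluations. ∎

**Remark 1** (misprints in the original statements). The definition of the gap in [10] has $g(x)$ where $g(z)$ is meant. The theorems there also display the average of $z_0,\dots,z_{N-1}$, whereas their proofs use $z_1,\dots,z_N$, as we do. Only the latter reading can be correct. Take $\mathcal X=\mathcal C=[0,1]$, $M=1$, $F(x)=x$, $g(x)=cx$ with $c>0$, $h(x)=x^2/2$ and $x_0=1$. The average containing $z_0$ is at least $1/N$. Testing with $u=0$ shows that its gap is at least $c/N$, while the bound in (5) does not depend on $c$.

**Remark 2** (why the variance of a batch is avoided). In a general norm, this variance need not decay like $1/b$. Average $b$ independent uniform sign vectors in dimension $n=2^b$. With probability $1-(1-2^{-b})^n\ge1-1/e$, some coordinate of the average equals $1$. Its expected squared $\ell_\infty$-norm is thus at least $1-1/e$. By contrast, Lemma 1 involves only the sum of the squared norms of the $b$ terms, which here is exactly $1/b$.

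## References

1. Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. COLT (2022). arXiv:2102.08352
2. Alizadeh, Z., Yazdandoost Hamedani, E., Jalilzadeh, A.: Variance-reduction for variational inequality problems with Bregman distance function. arXiv:2405.10735 (2024)
3. Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Variance reduction for matrix games. NeurIPS (2019). arXiv:1907.02056
4. Dvurechensky, P., Schnebel, J.C., Shtern, S., Staudigl, M.: Variance reduced Mirror Prox for hierarchical variational inequalities. arXiv:2612.33041 (2026)
5. Kakade, S.M., Sridharan, K., Tewari, A.: On the complexity of linear prediction: risk bounds, margin bounds, and regularization. NIPS (2008)
6. Lugosi, G., Neu, G.: Generalization bounds via convex analysis. COLT (2022). arXiv:2202.04985
7. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. 30(2), 1451–1472 (2020)
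8. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19(4), 1574–1609 (2009)
9. Pichugin, A., Pechin, M., Beznosikov, A., Gasnikov, A.: Optimal analysis of method with batching for monotone stochastic finite-sum variational inequalities. arXiv:2401.07858 (2024)
10. Pichugin, A., Pechin, M., Beznosikov, A., Novitskii, V., Gasnikov, A.: Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728 (2024)

## A Basic facts

**Fact 1.** *If $\Phi$ is 1-strongly concave on a convex set $P$ and attains its maximum at $q$, then $\Phi(x)\le\Phi(q)-\frac12\|x-q\|^2$ for all $x\in P$.*

*Proof.* For $\lambda\in(0,1)$,

$$
0\ge\Phi(q+\lambda(x-q))-\Phi(q)\ge\lambda\big(\Phi(x)-\Phi(q)\big)+\tfrac{\lambda(1-\lambda)}2\|x-q\|^2 .
$$

Divide by $\lambda$ and let $\lambda\to0$. ∎

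**Fact 2.** *Let $\psi$ be proper and convex, and let $W-h$ be affine. Suppose that $z$ minimizes $\psi+W$ on $\mathcal X$ and that $h$ is differentiable at $z$. Then $\psi(z)-\psi(u)\le W(u)-V(u,z)-W(z)$ for all $u\in\mathcal X\cap\operatorname{dom}\psi$.*

*Proof.* Put $z_\lambda=z+\lambda(u-z)$ for $\lambda\in(0,1)$. Convexity and minimality give

$$
\lambda\big(\psi(z)-\psi(u)\big)\le\psi(z)-\psi(z_\lambda)\le W(z_\lambda)-W(z).
$$

Divide by $\lambda$ and let $\lambda\to0$. The right side tends to $\langle\nabla W(z),u-z\rangle=W(u)-W(z)-V(u,z)$. ∎
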